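# On the number of variables that can be selected when the genetic map is known

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rabier and Delmas use the known correlation between genetic markers to build a LASSO that can select more variables than there are observations. We determine how far this can go when the false discovery rate must be controlled at all parameter values. We consider a backcross of $n$ individuals under Haldane's model, with $K$ markers equally spaced by $\delta$ on a genome of length $T\ge1$. The trait is additive, with Gaussian noise. Power is measured on effects of bounded genetic variance that are exchangeable, with random signs, on an arbitrary set of markers. The largest number of variables that any method can select with high probability is then of order
$$\min\{K,\ (n\delta)^2,\ (nT)^{4/7},\ n^{4/3}\}.$$
This order is reached by a test that confirms a prescribed set of markers, whose effects have a prescribed common size and unknown signs. So the number of observations can be exceeded polynomially on long genomes, whereas the limit is $n^{4/7}$ on a genome of fixed length. If the signs of the effects must be reported too, the order becomes $\min\{K,(n\delta)^2,(nT)^{1/2},n\}$.

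**AMS 2000 subject classifications:** Primary 62J05, 62J15; secondary 62P10.

**Keywords and phrases:** Variable selection, False discovery rate, Moment matching, Selective genotyping, Quantitative Trait Locus detection.

## 1. Introduction and background

### 1.1. Preliminaries

When the LASSO (Tibshirani [18]) has a unique solution, it selects at most $n$ variables from $n$ observations. Rabier and Delmas [11] remove this restriction in gene mapping. They decorrelate the score statistics with the help of the genetic map and apply the penalty afterwards, so that the sample size no longer bounds the size of the selected set. The approach is developed further in [12, 13].

A long list of variables is useful only if most of its entries can be trusted. We therefore ask how long the list can be, for their method or for any other one, once the false discovery rate is controlled. In general the answer is neither the number of observations nor the number of predictors.

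### 1.2. The genetic model

The genome is the segment $[0,T]$, measured in Morgans, with $T\ge1$. Following Haldane, the genome of a backcross individual is $X(t)=X(0)(-1)^{N(t)}$, where $X(0)$ is a fair sign and $N(\cdot)$ is an independent standard Poisson process. Thus
$$\mathbb E\{X(t)X(t')\}=\rho(t,t')=e^{-2|t-t'|}.$$
The predictors are $X_k=X(t_k)$, for positions $0\le t_1<\dots<t_K\le T$ with $K\ge2$. The map is *regular* if $t_k=(k-1)\delta$ with $\delta=T/(K-1)$. The trait is
$$Y=\sum_{k=1}^K q_kX_k+\sigma\varepsilon, \tag{1.1}$$
where $\varepsilon$ is standard Gaussian and independent of the genome. Position $k$ is a Quantitative Trait Locus (QTL) if $q_k\ne0$. We have $n$ independent individuals.

### 1.3. Selectors and architectures

A *selector* is a possibly randomized function of the data that returns a set $\hat S\subset\{1,\dots,K\}$. It has *level* $\alpha$ if its false discovery rate (Benjamini and Hochberg [1]) satisfies
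$$\mathbb E_{q,\sigma}\ \frac{|\{k\in\hat S: q_k=0\}|}{\max(1,|\hat S|)}\le\alpha\qquad\text{for all } q\in\mathbb R^K,\ \sigma>0. \tag{1.2}$$
The expectation is over the genomes as well as the noise. A neighbour of a QTL counts as an error, as it does for the false positives of [11, Section 10.3].

A *signed selector* also attaches a sign to each selected position. In the definition of its level, a wrong sign is counted as an error too.

Power is measured at $\sigma=1$, with random effects. Fix $v>0$. An *architecture* is a probability law for $q$ such that, for some set $A\subset\{1,\dots,K\}$:

- $q_k=0$ outside $A$;
- the law of $(q_k)_{k\in A}$ is invariant under permutations and changes of sign;
- $\mathbb E\|q\|^2\le v$, that is, the mean genetic variance is at most $v$.

This covers i.i.d. symmetric effects of any distribution. It also covers effects of equal size with random signs, as simulated in [11]. The selector may know the architecture, including $A$, but it does not know the draw of $q$.

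### 1.4. Some background on the limits of variable selection

Information bounds for exact and approximate support recovery are given by Wainwright [19] and by Reeves and Gastpar [14]. Su et al. [17] describe the trade-off between true and false discoveries along the LASSO path. Knockoffs use a known law of the predictors to obtain (1.2); see Candès et al. [2] and, for Markov chains, Sesia et al. [16].

Information bounds do not settle our question. A selector may establish that most members of a set are QTLs without being able to establish it for any one of them. Collective statements of this kind are familiar from Goeman and Solari [6].

The closest work is that of Carpentier and Verzelen [3, 4], who test the number of nonzero coefficients. Their lower bounds use priors with matching moments, an idea going back at least to Lepski et al. [9]. Kong and Valiant [8] estimate the explained variance with far fewer observations than predictors, and Fan et al. [5] do so for moments of random coefficients. O'Connor et al. [10] measure polygenicity through fourth moments of effects. We use these ideas. To our knowledge, neither the order of the largest valid selection nor its dependence on linkage has been determined before.

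### 1.5. First contribution: ceilings for all methods

We show that, under any architecture, a selector of level $\alpha$ cannot select more than a constant times $\min\{n^{4/3},(nT)^{4/7}\}$ variables with probability noticeably above $\alpha$. This holds for every map, even if the whole genomes are observed. When the gaps between positions are at most $\delta$, there is a second ceiling of order $(1+n\delta)^2$.

The proofs replace the effects by sparse ones, block by block, while keeping the sum in each block. Only individuals with a crossover inside a block can see the change made there. A replacement inequality, in which the contributions of the blocks add in square, shows that the law of the data hardly changes.

### 1.6. Second contribution: the ceilings are reached

On every regular map we construct a selector of level $\alpha$, and an architecture, that reach the smallest of the ceilings up to a constant. The selector is built on decorrelated scores, like the method of [11]. It works under selective genotyping with fixed thresholds, and it keeps its level under interactions of any order. We also obtain the exact order for signed selectors under complete genotyping.

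## 2. Roadmap

The results appear in the following order:

- Theorem 3.1: Ceilings for all selectors
- Lemma 3.1: Selectors that are valid conditionally on the genomes
- Theorem 4.1: Signs and unknown locations
- Theorem 5.1: A selector that reaches the ceilings
- Corollary 5.1: The exact orders

Section 6 describes two regimes, and Section 7 contains the proofs.

## 3. Ceilings for all selectors

In this section and the next, the selector may see all $n$ phenotypes and all $n$ complete genomes. The results therefore cover every way of genotyping a part of these individuals. They also cover predictors lying between the markers, as in [11], in which case $K$ is the total number of predictors.

**Theorem 3.1.** *Let $\alpha,\eta\in(0,1)$ and $v>0$. There is a constant $C$, depending only on $\eta$ and $v$, such that the following holds for every $n$, every $T\ge1$, every map, every architecture and every selector of level $\alpha$.*

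*i) We have*
$$\mathbb P\big(|\hat S|\ge C\min\{n^{4/3},(nT)^{4/7}\}\big)\le\alpha+\eta .$$
*This remains true if (1.2) is required only for $\sigma=1$.*

*ii) If $t_{k+1}-t_k\le\delta$ for all $k$, then*
$$\mathbb P\big(|\hat S|\ge C(1+n\delta)^2\big)\le\alpha+\eta .$$

See Sections 7.2 and 7.3 for the proof. The term $\alpha$ is needed, since a selector may ignore the data and select everything with probability $\alpha$.

The next lemma shows that one has to average over the genomes in order to go beyond the order $n$.

**Lemma 3.1.** *If (1.2) holds conditionally on every realization of the genomes, then $\mathbb P_{q,\sigma}(|\hat S|\ge x)\le\alpha/(1-n/x)$ for all $q$, $\sigma$ and $x>n$.*

Indeed, given the genomes, some vector $q'$ with at most $n$ nonzero coordinates gives the same $n$ genetic values as $q$. The data have the same conditional law under $q$ and $q'$. Under $q'$, at least a proportion $1-n/x$ of any selection of size $x$ or more is false.

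## 4. Signs and unknown locations

**Theorem 4.1.** *Let $\alpha,\eta\in(0,1)$ and $v>0$, and consider any map with $T\ge1$.*

*i) For every signed selector of level $\alpha$ and every architecture,*
$$\mathbb P\big(|\hat S|\ge C\min\{n,(nT)^{1/2}\}\big)\le2\alpha+\eta,$$
*where $C$ depends only on $\eta$ and $v$.*

*ii) Suppose that $\sigma=1$ and that the $q_k$ are independent and symmetric, with $\mathbb E\|q\|^2\le v$ and $\mathbb P(q_k\ne0)\le p<1$. For every selector of level $\alpha$,*
$$\mathbb P\big(|\hat S|\ge C\min\{n,(nT)^{1/2}\}\big)\le\frac{\alpha}{1-p}+\eta,$$
*where $C$ depends only on $\eta$, $v$ and $p$.*

The proof, in Section 7.4, is an information argument of the classical kind. By ii), a search for QTLs scattered sparsely at random cannot return more than $O(n)$ variables. The larger orders of Theorem 3.1 concern the confirmation of a candidate set.

## 5. A selector that reaches the ceilings

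We now take a regular map, and only the markers $X_1,\dots,X_K$ can be genotyped. Put
$$M^\star=\min\{K,(n\delta)^2,(nT)^{4/7},n^{4/3}\},\qquad M^\pm=\min\{K,(n\delta)^2,(nT)^{1/2},n\}.$$
An individual is genotyped when $Y\in\mathcal D$, where $\mathcal D$ is a fixed Borel set of positive Lebesgue measure. Complete genotyping is the case $\mathcal D=\mathbb R$. Selective genotyping and the reverse configuration of [11, Section 7] are the cases $\mathcal D=\mathbb R\setminus[S_-,S_+]$ and $\mathcal D=[S_-,S_+]$.

### 5.1. Introducing the selector

Let $1\le m\le K$ and $n\ge4$. With $g=\lfloor K/m\rfloor$, define
$$A=\{1,1+g,\dots,1+(m-1)g\},\qquad a=\sqrt{v/m}.$$
Let $\Sigma=(\rho(t_k,t_l))_{k,l}$, and let $\Sigma_A$ be its restriction to $A$. Let $\psi$ be a bounded function that vanishes outside $\mathcal D$.

Form four disjoint groups of $\lfloor n/4\rfloor$ individuals. Let $S^{(h)}$ be the average of the vector $a^{-1}\psi(Y)(X_1,\dots,X_K)^\top$ over group $h$. We decorrelate these scores twice, once on the full map and once on $A$:
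$$\hat\beta^{(h)}=(\Sigma^{-1}S^{(h)})_A,\qquad \hat\xi^{(h)}=\Sigma_A^{-1}S^{(h)}_A .$$
The statistic is
$$\hat Q=\sum_{k\in A}\Big\{\hat\xi^{(1)}_k\hat\xi^{(2)}_k\hat\xi^{(3)}_k\hat\xi^{(4)}_k-2\hat\xi^{(1)}_k\hat\xi^{(2)}_k+1+(\hat\beta^{(1)}_k-\hat\xi^{(1)}_k)(\hat\beta^{(2)}_k-\hat\xi^{(2)}_k)\Big\}.$$
We set $\hat S=A$ if $\hat Q\le\alpha m/8$, and $\hat S=\emptyset$ otherwise.

**Theorem 5.1.** *Let $\alpha,\eta\in(0,1)$, $v>0$ and $\mathcal D$ be given. There are a function $\psi$ as above and a constant $c>0$, depending only on these quantities, such that the following holds on every regular map when $1\le m\le cM^\star$.*

*i) The selector has level $\alpha$. More generally, its false discovery rate is at most $\alpha$ for any conditional law of $Y$ given the genome, if marker $k$ is called false when $Y$ and $X_k$ are independent given the other markers.*

*ii) Suppose that $\sigma=1$, that $q_k=\pm a$ on $A$ with independent fair signs, and that $q_k=0$ elsewhere. Then $\hat S=A$ with probability at least $1-\eta$.*

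*iii) If $\mathcal D=\mathbb R$ and $m\le cM^\pm$, then reporting the signs of the $\hat\xi_k^{(1)}$ gives a signed selector of level $\alpha$ in model (1.1).*

The proof is in Section 7.5.

### 5.2. The exact orders

Fix a power $\pi_0<1$. Let $\mathcal C$ be the largest integer $m$ such that some selector of level $\alpha$, under some architecture, selects at least $m$ variables with probability at least $\pi_0$. Define $\mathcal C^\pm$ in the same way for signed selectors. Theorems 3.1, 4.1 and 5.1, applied with $\eta$ small enough, give the following.

**Corollary 5.1.** *Consider regular maps with $T\ge1$. If $\alpha<\pi_0$, then*
$$1+\mathcal C\asymp1+\min\{K,(n\delta)^2,(nT)^{4/7},n^{4/3}\}.$$
*If $2\alpha<\pi_0$ and $\mathcal D=\mathbb R$, then*
$$1+\mathcal C^\pm\asymp1+\min\{K,(n\delta)^2,(nT)^{1/2},n\}.$$
*The constants depend only on $\alpha$, $\pi_0$, $v$ and $\mathcal D$.*

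The orders are unchanged if only selected QTLs are counted, because every variable selected in Theorem 5.1 ii) is a QTL.

## 6. Illustrations

### 6.1. A fixed spacing

When $\delta$ is fixed, $T$ is of order $K$. The two orders are then $\min\{K,n^{4/3}\}$ and $\min\{K,n\}$. In this regime the idea of [11] does lead beyond the number of observations, by a factor of up to $n^{1/3}$. In general, $M^\star/n\to\infty$ exactly when $K\gg n$, $T\gg n^{3/4}$ and $\delta\gg n^{-1/2}$.

### 6.2. A fixed genome

When $T$ is fixed, adding markers first helps, then has no effect, and finally reduces the number of variables that can be selected.

| Number of markers | Without signs | With signs |
|---|---|---|
| $K\le n^{1/2}$ | $K$ | $K$ |
| $n^{1/2}\le K\le n^{4/7}$ | $K$ | $n^{1/2}$ |
| $n^{4/7}\le K\le n^{5/7}$ | $n^{4/7}$ | $n^{1/2}$ |
| $n^{5/7}\le K\le n^{3/4}$ | $(n/K)^2$ | $n^{1/2}$ |
| $n^{3/4}\le K\le n$ | $(n/K)^2$ | $(n/K)^2$ |

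TABLE 1. *Orders of $1+\mathcal C$ and $1+\mathcal C^\pm$ on a genome of fixed length.*

The exponents have a simple reading. With $m$ equal and equally spaced QTLs, each one has a squared signal to noise ratio of order $z=(n/m)\min(1,T/m)$. Finding its sign requires $z\gtrsim1$. Estimating the fourth moment of the effects requires only $mz^4\gtrsim1$. Checking collectively that the QTLs do not sit on neighbouring markers requires $m(n\delta/m)^2\gtrsim1$.

Genotyping $n$ extremes among $n/\gamma$ individuals changes only the constants in $\mathcal C$ when $\gamma$ is fixed. We do not treat the limit $\gamma\to0$, nor effects whose signs are known in advance.

## 7. Proofs

We write $\mathrm{TV}$ for the total variation distance, $\mathcal I$ for mutual information and $\|\cdot\|_F$ for the Frobenius norm. The vector $\mathbf X_k\in\mathbb R^n$ lists the values of $X_k$ in the sample, and $\mathbf X$ is the matrix with these columns. Constants $C$ may change from line to line, but never depend on $n$, $K$, $T$ or the map.

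### 7.1. Preliminaries

#### 7.1.1. A replacement inequality

For $j\le J$, let $\mu_j$ and $\mu_j'$ be probability measures with the same mean on a finite set $\mathcal U_j\subset\mathbb R^n$. Put
$$a_{jl}=\max_{u,\tilde u\in\mathcal U_j,\ u',\tilde u'\in\mathcal U_l}|\langle u-\tilde u,u'-\tilde u'\rangle|,\qquad \Gamma=\sum_j(\operatorname{Cov}\mu_j'-\operatorname{Cov}\mu_j).$$
For $0\le\kappa\le1/2$, let
$$P=\mu_1*\dots*\mu_J*N(0,\mathrm{Id}),\qquad P'=\mu_1'*\dots*\mu_J'*N(0,(1-\kappa)\mathrm{Id}).$$

**Lemma 7.1.** *We have*
$$\mathrm{TV}(P,P')^2\le\|\Gamma-\kappa\,\mathrm{Id}\|_F^2+8\sum_{j,l}a_{jl}^3 .$$
*If $\kappa=0$ and each pair $\mu_j,\mu_j'$ has the same moments up to order three, then*
$$\mathrm{TV}(P,P')^2\le8\sum_{j,l}a_{jl}^4 .$$

*Proof.* We may assume that all $a_{jl}\le1$. We carry out Lindeberg's replacements simultaneously. For $t\in[0,1]$, let the $U_j$ be independent with laws $(1-t)\mu_j+t\mu_j'$. Let $\tau^2=1-\kappa t$ and $Y_t=\sum_jU_j+\tau\varepsilon$, where $\varepsilon$ is an independent standard Gaussian vector. Write $\Delta_j=\mu'_j-\mu_j$ and $L(h)=\exp(\langle h,\varepsilon\rangle-\|h\|^2/2)$.

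Replacing $U_j$ by $u$ amounts to shifting $\varepsilon$ by $(u-U_j)/\tau$. Hence, for every bounded measurable $f$,
$$\frac{d}{dt}\mathbb Ef(Y_t)=\mathbb E\{f(Y_t)\Phi\},\qquad \Phi=\sum_j\int L\Big(\frac{u-U_j}{\tau}\Big)\Delta_j(du)-\frac{\kappa}{2\tau^2}(\|\varepsilon\|^2-n).$$
It follows that $\mathrm{TV}(P,P')^2\le\frac14\sup_t\mathbb E\Phi^2$.

Fix the $U_j$ and use the Hermite expansion $L(h)=\sum_rL_r(h)$. The term $L_r(h)$ is a homogeneous polynomial of degree $r$ in $h$. Terms of different orders are orthogonal, and $\mathbb E\{L_r(h)L_r(h')\}=\langle h,h'\rangle^r/r!$.

The components of $\Phi$ of orders 0 and 1 vanish. The component of order 2 is
$$\frac1{2\tau^2}\big\{\varepsilon^\top(\Gamma-\kappa\,\mathrm{Id})\varepsilon-\operatorname{tr}(\Gamma-\kappa\,\mathrm{Id})\big\},$$
and its second moment is at most $2\|\Gamma-\kappa\,\mathrm{Id}\|_F^2$. For $r\ge3$, the component of order $r$ has second moment
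$$\sum_{j,l}\iint\frac{\langle u-U_j,u'-U_l\rangle^r}{\tau^{2r}\,r!}\,\Delta_j(du)\Delta_l(du')\le4\sum_{j,l}\frac{(2a_{jl})^r}{r!}.$$
Summing over $r$ and using $e^2<8$ gives the first bound. Under the second hypothesis, the components of orders 2 and 3 vanish too. ∎

#### 7.1.2. Changes that keep the block sums

Let $B_1,\dots,B_J$ be blocks of $b$ positions that span pairwise disjoint intervals $I_1,\dots,I_J$. Suppose that $d_j:=\min(1,|I_j|)\le D$, and put $\nu=1+nD$. Let the numbers $w_j\ge0$ satisfy $w_j^2\le1/M$ and $\sum_jw_j^2\le V$.

For each $j$, take a finite set of vectors $u\in\mathbb R^{B_j}$, all with the same sum of coordinates and with norm at most $8bw_j$. Let $\mathcal U_j$ be its image under $u\mapsto\sum_{k\in B_j}u_k\mathbf X_k$.

**Lemma 7.2.** *For $r=3,4$, with the expectation taken over the genomes,*
$$\mathbb E\sum_{j,l}a_{jl}^r\le C\Big(\frac{\nu^r}{M^{r-1}}+\frac{\nu^{r/2}}{M^{r-2}}\Big),$$
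*where $C$ depends only on $b$ and $V$.*

*Proof.* For $k\in B_j$, let $Z_k=X_k-X(\min I_j)$, and let $\mathbf Z_k$ be the corresponding sample vector. Then $|Z_k|\le2$ and $\mathbb P(Z_k\ne0)\le d_j$. Since the block sum is fixed, the difference of two elements of $\mathcal U_j$ is a combination of the $\mathbf Z_k$, $k\in B_j$, with coefficients at most $Cw_j$ in modulus. Thus
$$a_{jl}\le Cw_jw_l\max_{k\in B_j,\,k'\in B_l}|\langle\mathbf Z_k,\mathbf Z_{k'}\rangle| .$$

For $s\le t\le s'\le t'$ we have
$$\mathbb E\big[\{X(t)-X(s)\}\{X(t')-X(s')\}\big]=-\rho(t,s')\{1-\rho(s,t)\}\{1-\rho(s',t')\}.$$
Put $h_{jj}=1$, and $h_{jl}=d_l\,e^{-2\operatorname{dist}(I_j,I_l)}$ for $l\ne j$. For $k\in B_j$ and $k'\in B_l$ we obtain
$$|\mathbb E(Z_kZ_{k'})|\le4Dh_{jl},\qquad h_{jl}\le1,\qquad\sum_lh_{jl}\le1+e^2. \tag{7.1}$$
The last inequality holds because $h_{jl}\le e^2\int_{I_l}e^{-2\operatorname{dist}(t,I_j)}dt$ for $l\ne j$.

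The scalar product $\langle\mathbf Z_k,\mathbf Z_{k'}\rangle$ is a sum of $n$ i.i.d. terms, each bounded by 4 and nonzero with probability at most $D$. Its fourth central moment is therefore at most $C\nu^2$. With (7.1), this gives
$$\mathbb E|\langle\mathbf Z_k,\mathbf Z_{k'}\rangle|^r\le C(\nu^rh_{jl}+\nu^{r/2}).$$
Multiply by $w_j^rw_l^r$ and sum, using $w_l^r\le M^{-r/2}$ and $\sum_jw_j^r\le VM^{1-r/2}$. ∎

#### 7.1.3. Two information bounds

**Lemma 7.3.** *Let $\sigma=1$. Let $q$ be centered and independent of the genomes and the noise, with a diagonal covariance matrix $\Lambda$ of trace at most $V$. Then*
$$\mathcal I(q;\mathrm{data})\le\min\{nV/2,\ 8\sqrt{nTV}\}.$$

*Proof.* Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Lambda^{1/2}\Sigma\Lambda^{1/2}$, where $\Sigma=(\rho(t_k,t_l))_{k,l}$. Gaussian laws maximize entropy for a given covariance, and $\log\det$ is concave. Hence
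$$\mathcal I(q;\mathrm{data})\le\tfrac12\mathbb E\log\det(\mathrm{Id}+\Lambda^{1/2}\mathbf X^\top\mathbf X\Lambda^{1/2})\le\tfrac12\sum_i\log(1+n\lambda_i).$$
The first bound follows from $\sum_i\lambda_i\le V$.

Cut $[0,T]$ into $r$ equal cells, and replace each $X_k$ by the value of $X(\cdot)$ at the left end of its cell. This approximates $(\Lambda_{kk}^{1/2}X_k)_k$ by a vector in a fixed subspace of dimension at most $r$, with mean squared error at most $4VT/r$. So $\sum_{i>r}\lambda_i\le4VT/r$.

Taking $r=\lfloor i/2\rfloor$ gives $\lambda_i\le24VT/i^2$ for $i\ge2$. The same bound holds for $i=1$, since $T\ge1$. We conclude with $\int_0^\infty\log(1+z/x^2)\,dx=\pi\sqrt z$. ∎

The next lemma bounds a selection bias by a mutual information, in the manner of Russo and Zou [15].

**Lemma 7.4.** *Let a finite set $\Omega$ be partitioned into parts of size at most $b$. Let $H\subset\Omega$ be a random set whose traces on the parts are independent, with $\mathbb P(\omega\in H)\le p\le1$ for all $\omega$. Let $\mathcal E\subset\Omega$ be fixed, and let $\hat H$ be a random set such that*
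$$\mathbb E\frac{|\hat H\setminus(H\cup\mathcal E)|}{\max(1,|\hat H|)}\le\alpha .$$
*Then, for $x>0$ and $0<\theta\le1$,*
$$(1-p)\,\mathbb P(|\hat H|\ge x)\le\alpha+\theta+\frac{|\mathcal E|+b\{\mathcal I(H;\hat H)+1\}/\theta}{x}.$$

*Proof.* Let $F=|\hat H\cap H|-(1+\theta)p|\hat H|$. For $0\le y\le b$ we have $e^{\theta y/b}\le1+\theta(1+\theta)y/b$. Apply this on each part. Under the product of the laws of $H$ and $\hat H$, it gives $\mathbb Ee^{\theta F/b}\le1$, and hence $\mathbb Ee^{\theta F^+/b}\le2$.

The Donsker–Varadhan inequality states that $\mathbb E_Pf\le\mathrm{KL}(P\|P_0)+\log\mathbb E_{P_0}e^f$. Under the joint law it yields $\mathbb EF^+\le b\{\mathcal I(H;\hat H)+1\}/\theta$.

On the event $|\hat H|\ge x$, the proportion of $\hat H$ outside $H\cup\mathcal E$ is at least $1-p-\theta-(F^++|\mathcal E|)/x$. Taking expectations gives the result. ∎

### 7.2. Proof of Theorem 3.1 i)

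It is enough to obtain the bound $\alpha+5\eta$. Put
$$V=v/\eta,\qquad R=\lceil2/\eta\rceil,\qquad b=R(2R+3),\qquad M_1=\min\{n^{4/3},(nT)^{4/7}\}.$$
Let $M=C_1M_1$, where $C_1\ge1$ will be chosen below.

#### 7.2.1. The blocks

Cut the set $A$ of the architecture into blocks of $b$ consecutive elements, with possibly one shorter block at the end. Condition on the unordered list of the absolute effects in each block. The blocks are then independent, and each is a uniformly signed and permuted copy of a fixed vector. Let $w_j$ be the norm of this vector.

The norm of $q$ is fixed by the conditioning, and $\|q\|^2\le V$ outside an event of probability at most $\eta$. From now on we work with one conditional law for which $\|q\|^2\le V$.

Call a block *exceptional* if it is the shorter one, if it spans an interval longer than $T/M$, or if $w_j^2>1/M$. The union $\mathcal E$ of the exceptional blocks satisfies
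$$|\mathcal E|\le b(1+M+VM). \tag{7.2}$$

#### 7.2.2. A sparse substitute

Let $u$ be the vector of effects in a non-exceptional block of norm $w>0$, and put $p_r=\sum_k(u_k/w)^r$. Thus $p_2=1$ and $|p_3|\le1$. Call $u$ *balanced* if $p_1^2\le R$. Since the signs are fair and independent, $u$ is balanced with probability at least $1-1/R$.

For a balanced $u$, put
$$c_2=1-\frac{p_1^2}{2R}\in[\tfrac12,1],\qquad c_3=p_3-\frac{p_1^3}{4R^2}\in[-\tfrac54,\tfrac54].$$
Let $\zeta$ take the values $\pm3$ with probabilities $(c_2\pm c_3/3)/108$, and the value 0 otherwise. Then $6\mathbb E\zeta^2=c_2$ and $6\mathbb E\zeta^3=c_3$. Let $u'$ be a uniform permutation of
$$w\Big(\underbrace{\frac{p_1}{2R},\dots,\frac{p_1}{2R}}_{2R\text{ times}},\ 2\zeta,-\zeta,-\zeta,\ 0,\dots,0\Big)\in\mathbb R^b .$$
This vector has at most $2R+3$ nonzero coordinates and norm at most $8w$. Its sum is exactly that of $u$. Its sums of squares and of cubes equal those of $u$ in expectation.

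The moments of order at most three of a uniformly permuted vector are linear combinations of $s_1$, $s_1^2$, $s_2$, $s_1^3$, $s_1s_2$ and $s_3$, where $s_r$ is its $r$th power sum. For fixed $s_1$ they are affine in $(s_2,s_3)$. So, given the unordered list of the signed values of $u$, the vectors $u$ and $u'$ have the same moments up to order three.

Define $q'$ by making this substitution, independently, in every balanced non-exceptional block. The other coordinates of $q$ are kept. Let $\mathbb P'$ be the law obtained when $q'$ replaces $q$ in (1.1), with $\sigma=1$.

#### 7.2.3. Comparison of the two laws

Condition on the genomes, on the unordered lists of signed values, and on the effects in the unchanged blocks. The second part of Lemma 7.1 then applies to the contributions of the changed blocks to the vector of phenotypes.

Use Lemma 7.2 with $D=\min(1,T/M)$. By the definition of $M_1$ we have $n\min(1,T/M_1)\le M_1^{3/4}$, so $\nu\le2M_1^{3/4}$. By convexity, the distance between the two laws of the data satisfies
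$$\mathrm{TV}^2\le C\Big(\frac{\nu^4}{M^3}+\frac{\nu^2}{M^2}\Big)\le\frac{C}{C_1^2}.$$
Choose $C_1$ so that $\mathrm{TV}\le\eta$.

#### 7.2.4. Counting the false discoveries

Let $H$ be the support of $q'$ outside $\mathcal E$. Its traces on the blocks are independent, and
$$\mathbb P'(k\in H)\le\frac1R+\frac{2R+3}{b}\le\eta .$$
The vector $q'$ has the same mean and covariance as $q$. Lemma 7.3 and the data processing inequality give $\mathcal I(H;\hat S)\le CM_1$ under $\mathbb P'$.

Averaging (1.2) over $q'$ shows that Lemma 7.4 applies to $\hat H=\hat S$. With $p=\theta=\eta$ and (7.2), it gives
$$\mathbb P'(|\hat S|\ge x)\le\alpha+2\eta+CM_1/x .$$
Take $x=CM_1/\eta$. Adding the total variation distance and the probability that $\|q\|^2>V$, we get $\mathbb P(|\hat S|\ge x)\le\alpha+5\eta$. ∎

### 7.3. Proof of Theorem 3.1 ii)

Let $V=v/\eta$ and $b=\lceil2/\eta\rceil$. At the cost of a probability $\eta$, we condition on $q$ and assume that $\|q\|^2\le V$. Put $M=C_1(1+n\delta)^2$, with $C_1\ge1$.

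Cut $\{1,\dots,K\}$ into blocks of $b$ consecutive positions, with possibly one shorter block. Let $w_j$ be the norm of $q$ on block $j$. Let $\mathcal E$ be the union of the shorter block and of the blocks with $w_j^2>1/M$. Then $|\mathcal E|\le b(1+VM)$.

In each remaining block, draw two independent uniform positions $k$ and $k'$. Replace its vector of effects $u$ by
$$u'=b\,u_k(e_k-e_{k'})+\Big(\sum_lu_l\Big)e_{k'},$$
where the $e_k$ are the coordinate vectors. The vector $u'$ has mean $u$, the same sum as $u$, and norm at most $3bw_j$. Each of its coordinates is nonzero with probability at most $2/b\le\eta$. Call $q'$ the resulting vector, and let $\Lambda$ be its covariance matrix, which is block diagonal.

We use the notation of Section 7.1.2, with $D=\min(1,b\delta)$. Thus $\nu\le b(1+n\delta)$. Since the block sums are kept, the matrix $\Gamma=\mathbf X\Lambda\mathbf X^\top$ has entries
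$$\Gamma_{ii'}=\sum_j\sum_{k,k'\in B_j}\Lambda_{kk'}Z_{ik}Z_{i'k'},\qquad|\Lambda_{kk'}|\le Cw_j^2,$$
where $Z_{ik}$ is the value of $Z_k$ for individual $i$.

Put $\kappa=\mathbb E\Gamma_{11}\le CD$. There is a constant $\delta_0>0$, depending only on $b$ and $V$, such that $\kappa\le1/2$ whenever $\delta\le\delta_0$. If $\delta>\delta_0$, then $(1+n\delta)^2\ge\delta_0^2n^{4/3}$ and the claim follows from part i). So assume that $\delta\le\delta_0$.

Let $\mathbb P'$ be the law with effects $q'$ and $\sigma^2=1-\kappa$. Lowering the noise to compensate for random effects is a device used by Ingster et al. [7].

For $k,k'\in B_j$, the product $Z_kZ_{k'}$ depends only on the crossovers in $I_j$. Hence $\Gamma_{11}$ is a sum of independent terms, one for each block, and
$$\operatorname{Var}\Gamma_{11}\le CD\sum_jw_j^4\le CD/M .$$
Expanding the square of $\Gamma_{12}$, and using the independence of the individuals together with (7.1), we get
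$$\mathbb E\Gamma_{12}^2\le CD^2\sum_{j,l}w_j^2w_l^2h_{jl}^2\le CD^2/M .$$
Therefore $\mathbb E\|\Gamma-\kappa\,\mathrm{Id}\|_F^2\le C\nu^2/M$. The first part of Lemma 7.1 and Lemma 7.2 now give
$$\mathrm{TV}^2\le C\Big(\frac{\nu^2}{M}+\frac{\nu^3}{M^2}+\frac{\nu^{3/2}}{M}\Big)\le\frac C{C_1}.$$
Choose $C_1$ so that $\mathrm{TV}\le\eta$.

Under $\mathbb P'$, comparison with the law $N(\mathbf Xq,(1-\kappa)\mathrm{Id})$ gives
$$\mathcal I(q';\mathrm{data})\le\frac{\mathbb E\|\mathbf X(q'-q)\|^2}{2(1-\kappa)}\le n\kappa\le CM .$$
Apply Lemma 7.4 to the support of $q'$ outside $\mathcal E$. It yields $\mathbb P'(|\hat S|\ge x)\le\alpha+2\eta+CM/x$, and we conclude as in Section 7.2.4. ∎

### 7.4. Proof of Theorem 4.1

For i), condition on $(|q_k|)_k$. Outside an event of probability at most $\eta/2$, we have $\|q\|^2\le2v/\eta$. Take
$$\Omega=\{1,\dots,K\}\times\{-1,1\},\qquad H=\{(k,\operatorname{sign}q_k):q_k\ne0\},$$
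and let $\hat H$ be the output of the signed selector. Lemma 7.4 applies with $b=2$, $p=1/2$ and $\mathcal E=\emptyset$. By Lemma 7.3, $\mathcal I(H;\hat H)\le C\min\{n,(nT)^{1/2}\}$. It remains to take $\theta=\eta/8$, and for $x$ a large multiple of this minimum.

For ii), let $H$ be the support of $q$, and use the same two lemmas with $b=1$, $\mathcal E=\emptyset$ and $\theta=(1-p)\eta/2$. ∎

### 7.5. Proof of Theorem 5.1

#### 7.5.1. Choice of the function $\psi$

Write $\Psi_\sigma(u)=\mathbb E\psi(u+\sigma\varepsilon)$. For every $\theta\in(0,1]$, there is a bounded function $\psi$, vanishing outside $\mathcal D$, such that
$$|\Psi_1'(u)-1|\le\theta\,(1+u^2)^{1/4}\qquad\text{for all }u\in\mathbb R. \tag{7.3}$$

To see this, let $\chi(u)=(1+u^2)^{-1/4}$. It suffices to show that the functions $\chi\Psi_1'$ form a dense subspace of $C_0(\mathbb R)$, for they then approximate $\chi$. Suppose that a finite signed measure $\varrho$ annihilates them all. With $\varphi$ the standard Gaussian density, the entire function
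$$y\mapsto\int\varphi'(u-y)\chi(u)\,\varrho(du)$$
vanishes almost everywhere on $\mathcal D$, hence everywhere. Taking Fourier transforms gives $\chi\varrho=0$, so $\varrho=0$. Density follows from the Hahn–Banach theorem.

When $\mathcal D=\mathbb R$ we make the explicit choice $\psi(y)=\max\{-B,\min(y,B)\}$. Then $\Psi_\sigma'(u)=\mathbb P(|u+\sigma\varepsilon|\le B)$ is positive for every $\sigma>0$, and (7.3) holds for $B$ large.

We fix $\theta$ so that $160\,\theta^2(1+v)/\alpha\le\eta/2$, and we fix $\psi$ accordingly.

#### 7.5.2. Mean and variance of the statistic

In this step the conditional law of $Y$ given the genome is fixed but arbitrary. Let $\beta$ and $\xi$ be the means of $\hat\beta^{(h)}$ and $\hat\xi^{(h)}$. The four groups are independent, so
$$\mathbb E\hat Q=Q:=\sum_{k\in A}\{(\xi_k^2-1)^2+(\beta_k-\xi_k)^2\}.$$

Since $\psi$ is bounded, $\operatorname{Cov}S^{(h)}\preceq C(m/n)\Sigma$. The spectral density of the sequence $e^{-2\delta|k|}$ has minimum $\tanh\delta$, so $\|\Sigma^{-1}\|\le1+1/\delta$. The spacing of $A$ is $g\delta\ge\max\{\delta,T/(2m)\}$, so in the same way $\|\Sigma_A^{-1}\|\le1+\min\{1/\delta,2m/T\}$. In operator norm we obtain
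$$\|\operatorname{Cov}\hat\xi^{(h)}\|\le s:=C\frac mn\Big(1+\frac mT\Big),\qquad\|\operatorname{Cov}(\hat\beta^{(h)}-\hat\xi^{(h)})\|\le s':=C\frac mn\Big(1+\frac1\delta\Big).$$

Let $\epsilon\in(0,1)$. If $c$ is small enough, the condition $1\le m\le cM^\star$ implies $n\ge4$, $m\le K$ and
$$s\le\epsilon m^{1/4},\qquad s'\le\epsilon m^{1/2}. \tag{7.4}$$
Likewise, $m\le cM^\pm$ implies $s\le\epsilon$.

Let $\Xi=\operatorname{Cov}\hat\xi^{(h)}$. Its $j$th entrywise power is a principal submatrix of its $j$th tensor power, and so has norm at most $s^j$. Hence, for $r=2,4$,
$$\operatorname{Var}\sum_{k\in A}\prod_{h=1}^r\hat\xi_k^{(h)}=\sum_{k,l}\big\{(\xi_k\xi_l+\Xi_{kl})^r-(\xi_k\xi_l)^r\big\}\le\sum_{j=1}^r\binom rj s^j\sum_{k\in A}\xi_k^{2(r-j)} .$$
By the same calculation, the sum over $k$ of the last term of $\hat Q$ has variance at most $2s'\|\beta-\xi\|^2+s'^2m$.

Put $\bar Q=Q+m\ge1$. Then $\sum\xi_k^2\le2\bar Q$, $\sum\xi_k^4\le2\bar Q$, $\sum\xi_k^6\le(2\bar Q)^{3/2}$ and $\|\beta-\xi\|^2\le\bar Q$. With (7.4), this gives
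$$\operatorname{Var}\hat Q\le C_0\,\epsilon\,(Q+m)^2, \tag{7.5}$$
where $C_0$ is an absolute constant.

#### 7.5.3. The level

Write $X_{-k}$ for the markers other than $X_k$. By the Markov property and symmetry, $\mathbb E(X_k\mid X_{-k})$ is an odd function of at most two signs, and is therefore linear. This is the property behind regression on flanking markers (Zeng [20]).

With $R_k=X_k-\mathbb E(X_k\mid X_{-k})$, the $k$th coordinate of $\Sigma^{-1}(X_1,\dots,X_K)^\top$ is thus $R_k/\mathbb ER_k^2$. Extending $\beta$ to all markers as $\Sigma^{-1}\mathbb ES^{(h)}$, we get
$$\beta_k=\frac{\mathbb E\{\psi(Y)R_k\}}{a\,\mathbb ER_k^2}. \tag{7.6}$$
In particular, $\beta_k=0$ at every false marker. A false marker of $A$ contributes $(\xi_k^2-1)^2+\xi_k^2\ge3/4$ to $Q$.

If $Q\le3\alpha m/8$, at most $\alpha m/2$ markers of $A$ are false, so the false discovery rate is at most $\alpha/2$.

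If $Q>3\alpha m/8$, then $Q+m\le4Q/\alpha$, and a selection requires $Q-\hat Q\ge2Q/3$. By (7.5) and Chebyshev's inequality, this has probability at most $36C_0\epsilon/\alpha^2$, which is below $\alpha$ for $\epsilon$ small. This proves i).

#### 7.5.4. The power

In model (1.1), put $G_k=\sum_{l\ne k}q_lX_l$. Given $X_{-k}$, the quantity $\Psi_\sigma(G_k+q_kX_k)$ is affine in $X_k$, with slope $\{\Psi_\sigma(G_k+q_k)-\Psi_\sigma(G_k-q_k)\}/2$. So (7.6) becomes
$$\beta_k=\frac{q_k}{a}\,\ell_k,\qquad\ell_k=\mathbb E\{\omega_k\,\Psi_\sigma'(G_k+Uq_k)\}. \tag{7.7}$$
Here $U$ is an independent uniform variable on $[-1,1]$, and the weight $\omega_k=\operatorname{Var}(X_k\mid X_{-k})/\mathbb ER_k^2$ is nonnegative with mean one.

Take the architecture of ii). The vector $\beta$ is supported by $A$. Hence $\mathbb ES_A^{(h)}=\Sigma_A\beta_A$, so that $\xi=\beta_A$ and $Q=\sum_{k\in A}(\ell_k^2-1)^2$.

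For every fixed genome and every value of $U$, the mean of $(G_k+Uq_k)^2$ over the signs is at most $ma^2=v$. Jensen's inequality and (7.3) give $\mathbb E(\ell_k-1)^4\le\theta^4(1+v)$, where the expectation is over the signs. Since $(\ell^2-1)^2\le8(\ell-1)^2+2(\ell-1)^4$, we get
$$\mathbb EQ\le10\,\theta^2(1+v)\,m .$$
By the choice of $\theta$, we have $Q\le\alpha m/16$ with probability at least $1-\eta/2$. For such signs, (7.5) shows that $\hat Q>\alpha m/8$ has probability at most $1024\,C_0\epsilon/\alpha^2$. This is below $\eta/2$ for $\epsilon$ small, which proves ii).

#### 7.5.5. The signs

When $\mathcal D=\mathbb R$, we have $\Psi'_\sigma>0$. By (7.7), $\beta_k$ has the sign of $q_k$ for all $q$ and $\sigma$. An error at $k$ therefore implies $\beta_k\hat\xi_k^{(1)}\le0$, and so
$$(\beta_k-\xi_k)^2+(\hat\xi_k^{(1)}-\xi_k)^2\ge\xi_k^2 .$$
It follows that the number of errors is at most $\frac43(Q+\|\hat\xi^{(1)}-\xi\|^2)$.

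If $Q\le3\alpha m/8$, the expected proportion of errors is at most $\alpha/2+4s/3$. This is below $\alpha$ for $\epsilon$ small, because $s\le\epsilon$ when $m\le cM^\pm$. If $Q>3\alpha m/8$, a selection occurs with probability at most $\alpha$, by Section 7.5.3. This proves iii). ∎

## References

[1] BENJAMINI, Y. AND HOCHBERG, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B*, **57** 289-300.

[2] CANDÈS, E., FAN, Y., JANSON, L., LV, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B*, **80** 551-577.

[3] CARPENTIER, A. AND VERZELEN, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.*, **47** 93-126.

[4] CARPENTIER, A. AND VERZELEN, N. (2021). Optimal sparsity testing in linear regression model. *Bernoulli*, **27** 727-750.

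[5] FAN, Z., SHEN, Y., WANG, H., WU, Y. Empirical Bayes linear regression in high dimensions: method of moments and sub-linear sample complexity. Preprint (cited from memory).

[6] GOEMAN, J.J. AND SOLARI, A. (2011). Multiple testing for exploratory research. *Statist. Sci.*, **26** 584-597.

[7] INGSTER, Y.I., TSYBAKOV, A.B., VERZELEN, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.*, **4** 1476-1526.

[8] KONG, W. AND VALIANT, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, **31**.

[9] LEPSKI, O., NEMIROVSKI, A., SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, **113** 221-253.

[10] O'CONNOR, L.J., SCHOECH, A.P., et al. (2019). Extreme polygenicity of complex traits is explained by negative selection. *Am. J. Hum. Genet.*, **105** 456-476.

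[11] RABIER, C.E. AND DELMAS, C. On gene mapping with the mixture model and the extremes. Preprint.

[12] RABIER, C.E. AND DELMAS, C. (2021). The SgenoLasso and its cousins for selective genotyping and extreme sampling: application to association studies and genomic selection. *Statistics*, **55**.

[13] RABIER, C.E. AND DELMAS, C. (2025). The AdaptSgenoLasso, an extended version of the SgenoLasso, for gene mapping and for genomic prediction using the extremes. *Statistics*.

[14] REEVES, G. AND GASTPAR, M. (2013). Approximate sparsity pattern recovery: information-theoretic lower bounds. *IEEE Trans. Inform. Theory*, **59** 3451-3465.

[15] RUSSO, D. AND ZOU, J. (2016). Controlling bias in adaptive data analysis using information theory. *Proceedings of AISTATS*.

[16] SESIA, M., SABATTI, C., CANDÈS, E. (2019). Gene hunting with hidden Markov model knockoffs. *Biometrika*, **106** 1-18.

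[17] SU, W., BOGDAN, M., CANDÈS, E. (2017). False discoveries occur early on the Lasso path. *Ann. Statist.*, **45** 2133-2150.

[18] TIBSHIRANI, R. (1996). Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. B*, **58** 267-288.

[19] WAINWRIGHT, M.J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory*, **55** 5728-5741.

[20] ZENG, Z.B. (1993). Theoretical basis for separation of multiple linked gene effects in mapping quantitative trait loci. *Proc. Natl. Acad. Sci. USA*, **90** 10972-10976.
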